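# NULL ORIENTATIONS AND UNIQUENESS OF THE TUNING CURVE: THE AVERAGED QUADRATIC BCM RULE IN GAP-FREE CIRCULAR ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bienenstock–Cooper–Munro (BCM) neuron trained on $N$ linearly independent patterns has stable states that answer one pattern and ignore the other $N-1$. We ask how many orientations it ignores when the patterns fill a circle. We consider a linear neuron under the averaged rule with modification function $c(c-\theta)$ and no decay. The circular environment contains the harmonics $0,\dots,n$ with none missing, and so spans $N=2n+1$ dimensions. The threshold is either the mean square response or, for inputs with nonnegative overlaps, the original power of the mean response.

If at least $N$ equally spaced orientations are presented, then from almost every initial state with positive mean response the tuning curve converges to one that vanishes at exactly $N-1$ orientations. If all orientations are presented, or more than $3n$ equally spaced ones, this limit is a single curve up to rotation and height, whatever the overlaps and the threshold parameters. It has $n$ peaks, exactly one of which exceeds the threshold, and its side lobes do not fade as $n$ grows. Its selectivity lies between $1-16/(9N)$ and $1-1/N$, and exceeds that of every nonnegative tuning curve available to the neuron. The proof classifies all equilibria with $N-1$ null orientations and counts their unstable directions.

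## I. INTRODUCTION

A sensory neuron has finitely many synapses, while the stimuli it must tell apart usually form a continuum. A theory of selectivity has therefore to deal with inputs that are linearly dependent.

Bienenstock, Cooper and Munro (1981, 1982; hereafter BCM) met this difficulty when they applied their sliding threshold to orientation. For linearly independent patterns they could list the equilibria. For their *circular environments*, in which a bar takes every orientation, they turned to simulation. They reported convergence to a unimodal tuning curve, one attractor for each orientation, and a final selectivity insensitive to the exponent in the threshold.

Exact descriptions of the stable states have since relied mainly on linear independence. Intrator and Cooper (1992) introduced the mean square threshold, which makes the rule a gradient flow, and identified its stable states for independent patterns. Castellani et al. (1999) treated networks, Lawlor and Zucker (2014) mixtures with independent means, and Udeigwe et al. (2017) the oscillations caused by a lagging threshold. Froc and van Rossum (2019) showed that convergence can be very slow for circularly shifted stimuli. We know of no earlier determination of the stable states on a continuous circle with an arbitrary number of harmonics.

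In the present paper we ask to how many orientations the mature neuron gives no response. With $N$ independent patterns the number is $N-1$, the largest that linear algebra allows. On a circle there is no evident reason for any response to vanish. We find that the number is again $N-1$, and that this fact leads to the whole tuning curve. We treat the averaged quadratic rule, in environments with no missing harmonic, for initial states with positive mean response; the original threshold also requires a condition that holds for nonnegative overlaps. Uniqueness of the curve is proved when the circle is sampled finely enough.

Sections II and III describe the model, section IV states the results, and section V compares them with the simulations of BCM. The proofs are in the appendices.

## II. PRELIMINARY REMARKS AND DEFINITIONS

### Notation

Orientation is coded by an angle $x$ modulo $2\pi$, which is twice the angle of the bar. The input $d(x)$ depends continuously on $x$, and the neuron in state $m$ has the *tuning curve* $c(x)=m\cdot d(x)$. Responses are measured from the spontaneous level and may be negative. A zero of $c$ is a *null orientation*. A prime on a curve denotes differentiation in $x$, and a dot differentiation in time.

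### Circular environments

The environment is circular if $d(x)\cdot d(y)=g(x-y)$. Since the inputs lie in a space of finite dimension, $g$ is a trigonometric polynomial:

$$g(x)=\sum_{|k|\le n}\lambda_k e^{ikx},\qquad \lambda_k=\lambda_{-k}\ge 0. \tag{1}$$

We call the environment *gap-free* if $n\ge1$ and all these $\lambda_k$ are positive. An example is $g(x)=\cos^{2n}(x/2)$. The inputs then span $N=2n+1$ dimensions. The map $m\mapsto c$ identifies their span with the space $T$ of real trigonometric polynomials of degree at most $n$. The component of $m$ orthogonal to the span plays no part.

During development $x$ is drawn uniformly, either from the circle or from $K\ge N$ equally spaced points. We write $E$ for the corresponding mean and $\bar c=Ec$. The scalar product $\langle v,w\rangle=E[vw]$ on $T$ does not depend on $K$. We denote by $P$ the orthogonal projection onto $T$ with respect to $E$.

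The environment is *fine* if it is continuous or if $K>3n$. In a fine environment the mean of a product of three members of $T$ equals its mean over the circle.

### Selectivity

Tuning curves are always tested on the whole circle. Following BCM we put

$$\mathrm{Sel}(c)=1-\bar c/\max c .$$

Fejér's inequality states that $\max c\le(n+1)\bar c$ for nonnegative $c\in T$ (Pólya and Szegő, 1976, Part VI). A tuning curve that never falls below the spontaneous level therefore has selectivity at most $n/(n+1)$.

## III. MODIFICATION OF THE SYNAPSES

We study the averaged rule without decay,

$$\dot m=E\,[\,c\,(c-\theta)\,d\,], \tag{2}$$

with one of the two thresholds

$$\theta=(\bar c/c_0)^p\,\bar c\qquad(p>0,\ c_0>0), \tag{3a}$$

$$\theta=E[c^2]. \tag{3b}$$

The first is that of BCM and the second that of Intrator and Cooper. Let $G$ be the operator on $T$ that multiplies the $k$-th Fourier coefficient by $\lambda_k$. Then (2) reads

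$$\dot c=G\,P(c^2-\theta c). \tag{4}$$

**Standing assumptions.** The environment is gap-free, and it is continuous or has $K\ge N$. Only states with $\bar c>0$ are considered. With threshold (3a) we also assume $\lambda_k\le\lambda_0$ for all $k$. This holds whenever $g\ge0$, that is, whenever the overlaps are nonnegative.

At an equilibrium, the curve $u=c/\theta$ measures the response in units of the threshold and satisfies

$$P(u^2)=u,\qquad u\neq0. \tag{5}$$

We call a solution of (5) in $T$ a *profile*. Taking scalar products with $1$ and with $u$ gives

$$Eu=Eu^2=Eu^3=:a. \tag{6}$$

Thus $0<a\le1$, with $a=1$ only for the flat profile $u=1$. Each profile yields exactly one equilibrium $\theta u$, with $\theta=c_0a^{-1-1/p}$ under (3a) and $\theta=1/a$ under (3b).

To each profile we attach a symmetric operator on $T$ and its bilinear form,

$$Lv=P\big((2u-1)v\big),\qquad Q(v,w)=E[(2u-1)vw].$$

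The *index* of $u$ is the number of positive eigenvalues of $L$. It is at least 1, because $Lu=u$. This first direction changes only the height of the curve, and the sliding threshold stabilizes it.

## IV. MATHEMATICAL RESULTS

We begin by reducing the dynamics to the study of profiles.

**Lemma 1:** *Under the standing assumptions, every solution of (4) converges to an equilibrium $\theta u$, where $u$ is a profile. An equilibrium whose profile has index at least 2 is linearly unstable. The initial states attracted to such equilibria form a set of Lebesgue measure zero.*

A nonzero member of $T$ has at most $2n=N-1$ zeros. Stability forces it to have them all.

**Theorem 1:** *A profile of index 1 has exactly $N-1$ zeros on the circle, all simple. Hence, under the standing assumptions, almost every initial state develops a tuning curve with exactly $N-1$ null orientations.*

Such a curve has $n$ positive and $n$ negative arcs. By Rolle's theorem each arc contains exactly one zero of the derivative, and this zero is simple. The curve thus has $n$ *peaks* and $n$ *troughs*.

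From now on the environment is fine. Every rotation of a profile is then a profile, and the profiles depend on $n$ alone.

**Lemma 2:** *In a fine environment, a nonconstant profile satisfies $-1/2<u<3/2$ and $\max u>1$. It never takes the value 0 or 1 at a point where $u'=0$.*

Each peak is therefore strictly above or strictly below the threshold. This information determines the profile.

**Theorem 2:** *Let the environment be fine. Consider the profiles with $N-1$ zeros that have a peak at $x=0$, and number their peaks $1,\dots,n$ in order, starting from that one. For each nonempty $J\subset\{1,\dots,n\}$ there is exactly one such profile whose peaks above 1 are those numbered by $J$, and there are no others. Its index is $|J|$, and the kernel of $L$ is spanned by $u'$.*

Theorem 2 is a counterpart of the list of $2^K$ fixed points that BCM give for $K$ independent patterns. The competitors are now the peaks of the tuning curve, whose positions are not fixed in advance.

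Let $u_n$ be the profile with $J=\{1\}$, and put $a_n=Eu_n$. By uniqueness, $u_n$ is even. The following is our main result.

**Theorem 3:** *Under the standing assumptions, let the environment be fine. The stable equilibria are exactly the curves*

$$c(x)=\theta\,u_n(x-x_0),$$

*where $x_0$ is arbitrary, $\theta=c_0a_n^{-1-1/p}$ under (3a), and $\theta=1/a_n$ under (3b). This circle of equilibria is locally exponentially attracting. From almost every initial state the solution converges to one of its points.*

The overlaps $\lambda_k$ thus have no influence on the final shape, and the parameters $p$ and $c_0$ set only its height. It remains to describe the shape.

**Theorem 4:** *With means taken over the circle, the following hold for every $n\ge1$.*

*(i) The only local maxima with positive value of $Ef^3/(Ef^2)^{3/2}$ on $T\setminus\{0\}$ are the positive multiples of the rotations of $u_n$.*

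*(ii) One has $\mathrm{Sel}(u_n)>n/(n+1)$ and*

$$1-\frac{16}{9N}<\mathrm{Sel}(u_n)<1-\frac1N .$$

*(iii) For each $j\ge1$ there is a constant $\kappa_j>0$, independent of $n\ge j$, such that $|u_n|\ge\kappa_j$ at the $j$-th extremum after the main peak.*

## V. ORIENTATION SELECTIVITY

### Va. The first two curves

Substitution in (5), followed by a count of zeros and peaks, gives

$$u_1=\frac12+\frac{\cos x}{\sqrt2},\qquad u_2=\frac12+\frac{2\cos2x+2\sqrt2\cos x-1}{2\sqrt7}.$$

The curve $u_2$ has a main peak of height about $1.22$ and two troughs at about $-0.16$. It has a second peak, of height about $0.15$, at the orientation orthogonal to the preferred one. Its selectivity is about $0.746$, against at most $2/3$ for a nonnegative curve.

### Vb. Comparison with the simulations

For the rule (2) in a fine gap-free environment, Theorem 3 proves several of the regularities that BCM observed. The state converges, every orientation has its attractor, all attractors are equally selective, and the selectivity does not depend on $p$.

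Unimodality holds only above the threshold: the orientations that produce potentiation form a single arc. For $n\ge2$ the full curve is not unimodal, and by Theorem 4(iii) its side lobes persist as the number of synapses grows. The simulations of BCM used several modification functions and runs of finite length, so they need not have displayed these lobes.

### Vc. Missing harmonics

Some assumption on the spectrum is needed. Take the continuous environment with $g=1+\frac12\cos x+\frac1{100}\cos3x$, which is positive and unimodal. Tuning curves are then a constant plus a combination $z$ of the harmonics 1 and 3, and $z^2$ contains only even harmonics. With $P$ the projection onto this smaller space, the nonconstant solutions of (5) are all the curves $\frac12+z$ with $Ez^2=\frac14$. They form a three-dimensional sphere and include curves of many different shapes.

## VI. DISCUSSION

Under the standing assumptions, and for almost every initial state, our conclusions are the following.

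1) The mature neuron has $N-1$ null orientations, as many as a responsive linear neuron can have. Counting them measures the dimension of its input.

2) In a fine environment its tuning curve depends on that dimension alone, apart from preferred orientation and height.

3) In a fine environment exactly one peak wins the competition. The other peaks stay positive and are separated by inhibitory troughs.

Theorem 4(i) may be of separate interest. It describes all positive local maxima of a cubic form generated by a linearly dependent frame. Related questions have been studied for equiangular frames by Muller et al. (2022), and for random frames, above a certain level of the objective, by Ge and Ma (2017). In approximation theory, the trigonometric polynomial that maximizes the supremum norm at fixed $L^q$ norm, $1\le q<\infty$, is known to be essentially unique and to have only real zeros (Ziegler's theorem; see Gorbachev, 2026). That problem becomes convex once the position of the maximum is fixed. Ours has the saddle points listed in Theorem 2.

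We have not proved uniqueness for $N<K\le3n$, where only Lemma 1 and Theorem 1 apply. Nor have we treated other modification functions, synaptic decay, a lagging threshold, or the stochastic rule with a finite step.

## Appendix A: Convergence and Instability (Lemma 1)

Write $b=\bar c$, $V=Ec^2$ and $h=V-\theta b$, so that $\dot b=\lambda_0h$. Under (3a), $\dot b\ge\lambda_0b(b-\theta)$, which is nonnegative for $0<b\le c_0$. Under (3b), $\dot b=\lambda_0V(1-b)$. In either case $b$ stays above a positive constant.

### A Lyapunov function

Under (3b) we use the function $R=\frac13Ec^3-\frac14V^2$ of Intrator and Cooper, for which $\dot c=G\nabla R$. Under (3a) we put

$$R=\frac13Ec^3-\frac{V^2}{4b}-\frac14\int_0^b\theta(t)^2\,dt .$$

Since $V/b=\theta+h/b$, its gradient is

$$\nabla R=G^{-1}\dot c-\frac hb\,c+\frac{h(V+\theta b)}{4b^2}.$$

Using $\langle\dot c,G^{-1}\dot c\rangle\ge\|\dot c\|^2/\lambda_0$ and $\langle1,\dot c\rangle=\lambda_0h$, we obtain

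$$\dot R\ \ge\ \frac1{\lambda_0}\Big\|\dot c-\frac{\lambda_0h}{2b}\,c\Big\|^2+\frac{\lambda_0\theta h^2}{4b}. \tag{A1}$$

By the Cauchy–Schwarz inequality on Fourier coefficients, $\max|c|\le\sqrt{NV}$, so $Ec^3\le\sqrt N\,V^{3/2}$. Under (3a), distinguish the cases $b\le V^{1/(p+2)}$ and $b>V^{1/(p+2)}$. In each case one of the two subtracted terms of $R$ is at least a constant times $V^{(2p+3)/(p+2)}$. This exponent exceeds $3/2$ because $p>0$.

Under both thresholds, therefore, $R\to-\infty$ as $V\to\infty$. Each solution remains in a compact subset of $\{b>0\}$. On that set there are positive constants $\delta$ and $C_1$ with

$$\dot R\ge\delta\|\dot c\|^2,\qquad\|\nabla R\|\le C_1\|\dot c\| .$$

Convergence now follows by Łojasiewicz's argument (Absil et al., 2005). Let $c_*$ be a limit point and $R_*=R(c_*)$. If $R=R_*$ at a finite time, the solution is constant from then on. Otherwise we use the analyticity of $R$, which gives $|R_*-R|^{1-\alpha}\le C_2\|\nabla R\|$ near $c_*$ for some $\alpha\in(0,1)$. In that neighborhood $-\frac{d}{dt}(R_*-R)^\alpha\ge\delta'\|\dot c\|$ with $\delta'>0$. The remaining length of the trajectory is thus finite, and it converges to $c_*$, which is an equilibrium.

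### Linearization

The Jacobian at $\theta u$ is $\theta A$, where

$$Av=G\Big(Lv-\frac{p+1}a\,\bar v\,u\Big)\ \text{ under (3a)},\qquad Av=G\Big(Lv-\frac2a\langle u,v\rangle u\Big)\ \text{ under (3b)}.$$

We have $Lu=u$ and $L(1-u)=-(1-u)$. If the index is at least 2, then $L$ has an eigenvector $z_0$ with positive eigenvalue that is orthogonal to both $1$ and $u$. This includes the case $u=1$, where $L$ is the identity.

Under (3b), $A$ is $G$ times a symmetric operator whose form is positive at $z_0$. Hence $A$ has a positive eigenvalue.

Under (3a), put $w=u-a$, $C=p+2-2a>0$ and $D=2\big(\frac{p+1}a-2\big)$. Let $L_0$ be the compression of $L$ to the functions of mean zero. Write $v=\beta+z$ with $\beta$ constant and $\bar z=0$. For $\operatorname{Re}\mu\ge0$, the equation $Av=\mu v$ is equivalent to

$$\beta=\frac{2\langle w,z\rangle}{C+\mu/\lambda_0},\qquad M(\mu)z:=L_0z-\mu G^{-1}z-\frac{D\,\langle w,z\rangle}{C+\mu/\lambda_0}\,w=0. \tag{A2}$$

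For real $\mu\ge0$ the operator $M(\mu)$ is symmetric. It is negative definite for large $\mu$, while $\langle z_0,M(0)z_0\rangle>0$. Its largest eigenvalue therefore vanishes at some $\mu>0$, and this $\mu$ is an eigenvalue of $A$.

### The exceptional set

Apply the center-stable manifold theorem (Shub, 1987, Theorem III.7) to the time-one map. Each linearly unstable equilibrium has a neighborhood such that the points whose forward orbits stay in it lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all such equilibria. A trajectory converging to one of them eventually meets one of the discs at an integer time. The time-one map is a local diffeomorphism, so preimages of null sets are null. The initial states in question therefore form a null set. ∎

## Appendix B: Null Orientations (Theorem 1)

Let $u$ have index 1. Then $L$ has the simple eigenvalue 1, with eigenvector $u$, and its other eigenvalues are nonpositive. For every complex trigonometric polynomial $v$ of degree at most $n$, it follows that

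$$2E\big[(1-u)|v|^2\big]=\|v\|^2-\langle v,Lv\rangle\ \ge\ 0, \tag{B1}$$

with equality only if $v$ is a complex multiple of $u$.

Suppose that $u$ changes sign at only $2r<2n$ points $x_1,\dots,x_{2r}$. The product

$$\omega(x)=\pm\prod_{j=1}^{2r}\sin\frac{x-x_j}2$$

is a real trigonometric polynomial of degree $r$. For one choice of sign, $u/\omega$ is a nonnegative trigonometric polynomial of degree at most $n-r$. By the Fejér–Riesz theorem (Pólya and Szegő, 1976, Part VI), $u/\omega=|q(e^{ix})|^2$ for an algebraic polynomial $q$ of degree at most $n-r$.

Put $v=\omega(x)\,q(e^{ix})$. Its frequencies lie in $[-r,n]$, so both $v$ and $e^{-ix}v$ have degree at most $n$. Both have squared modulus $u\omega$. Since $\omega\in T$, equation (5) gives $E[(1-u)u\,\omega]=0$. Equality thus holds in (B1) for both functions, and both are nonzero multiples of $u$. This is impossible.

Hence $u$ has $2n$ sign changes, which exhaust its zeros counted with multiplicity. The second assertion follows from Lemma 1. ∎

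## Appendix C: Classification of the Profiles (Lemma 2 and Theorem 2)

Here and in Appendix D the environment is fine, so we may take $E$ to be the mean over the circle. Put

$$\psi(t)=t^2-t,\qquad\Psi(t)=\frac{t^3}3-\frac{t^2}2,\qquad\sigma_y(x)=\sin^2\frac{x-y}2 .$$

The profiles are the nonzero critical points of $F(c)=E\Psi(c)$ on $T$, and the Hessian of $F$ at a profile is $Q$. On $[-\frac12,\frac32]$, the function $\Psi$ attains its maximum at $0$ and $\frac32$, and its minimum at $-\frac12$ and $1$.

### Identities at a turning point

If $w\in T$ vanishes at $y$, then $w(x)\cot\frac{x-y}2$ belongs to $T$. Indeed, the cotangent equals $i(e^{ix}+e^{iy})/(e^{ix}-e^{iy})$.

For $c\in T$ and a point $y$ with $c'(y)=0$, we may therefore define

$$v_y(x)=c'(x)\cot\frac{x-y}2\ \in T .$$

It equals $2c''(y)$ at $y$ and vanishes at the other zeros of $c'$. Write $s=c(y)$. For any algebraic polynomial $f$, integration by parts gives

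$$E\Big[\frac{df}{dt}(c)\,v_y\Big]=\frac12E\Big[\frac{f(c)-f(s)}{\sigma_y}\Big]. \tag{C1}$$

Now let $c=u$ be a nonconstant profile. Differentiating (5) gives $Lu'=0$. For $w\in T$, the product $v_y\,(w-w(y))$ is $u'$ times a member of $T$. Consequently

$$Q(v_y,w)=W_y\,w(y),\qquad\text{where } W_y=E[(2u-1)v_y]. \tag{C2}$$

Taking $w=u$ and using $Lu=u$, we find $E[uv_y]=sW_y$. The definition of $W_y$ then gives $Ev_y=(2s-1)W_y$. Thus $E[(u-s)v_y]=2s(1-s)W_y$. Applying (C1) with $f(t)=(t-s)^2/2$ yields the key identity

$$2s(1-s)\,W_y=\gamma_y,\qquad\text{where }\gamma_y=\frac14E\Big[\frac{(u-s)^2}{\sigma_y}\Big]>0. \tag{C3}$$

### Proof of Lemma 2

By (C3), $s$ is neither 0 nor 1. By (6), $E[u^2(1-u)]=0$, so $\max u>1$.

By (5) and (C1), $E[(\Psi(u)-\Psi(s))/\sigma_y]=0$ at every zero $y$ of $u'$. If $s=\max u\ge\frac32$, the integrand is negative at all but finitely many points. If $s=\min u\le-\frac12$, it is positive at all but finitely many points. Both cases are impossible. ∎

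### The index

Let $u$ have $2n$ zeros, and let $y_1,\dots,y_{2n}$ be its extrema, with values $s_j$. Evaluation at these points shows that $u',v_{y_1},\dots,v_{y_{2n}}$ form a basis of $T$. By (C2) this basis diagonalizes $Q$. We have $Q(u',u')=0$, and by (C3)

$$Q(v_{y_j},v_{y_j})=\frac{u''(y_j)\,\gamma_{y_j}}{s_j(1-s_j)}. \tag{C4}$$

This number is negative at a trough, negative at a peak below 1, and positive at a peak above 1. The statements of Theorem 2 on the index and the kernel follow.

### Critical values as coordinates

Let $\mathcal M$ be the set of $c\in T$ for which $c'$ has $2n$ distinct zeros $0=y_1<\dots<y_{2n}<2\pi$, with $c''(0)<0$. It is open in the hyperplane $c'(0)=0$. Put $\Gamma(c)=(c(y_1),\dots,c(y_{2n}))$. We claim that $\Gamma$ is a diffeomorphism of $\mathcal M$ onto the convex cone

$$Z=\{s_1>s_2<s_3>\dots>s_{2n}<s_1\}.$$

Parametrizations of this kind are classical (Davis, 1957; Arnold, 1997), and they are known to diagonalize natural bilinear forms (Dubrovin, 1996). We include a proof of the claim.

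The differential of $\Gamma$ sends $w$ to $(w(y_j))_j$. A member of $T$ that vanishes at all the $y_j$ is a multiple of $c'$, and $c'$ is transverse to the hyperplane. So $\Gamma$ is a local diffeomorphism.

It is also proper. If $\Gamma(c^{(i)})\to s\in Z$, the curves $c^{(i)}$ are bounded, and along a subsequence they and their extrema converge. Cyclically adjacent coordinates of $s$ differ, so the limiting extrema are distinct, and the limit curve lies in $\mathcal M$.

Thus $\Gamma$ is a covering, and it suffices to examine one fiber. If $\Gamma(c)=(1,-1,\dots,1,-1)$, then $c'^2$ and $1-c^2$ have degree at most $2n$ and share $2n$ double zeros. They are proportional, so $c''$ is a constant multiple of $c$. This forces $c=\cos nx$, and the claim is proved.

### Existence and uniqueness

Fix a nonempty set $J$. Let $B\subset Z$ be the open box whose sides are given in the following table.

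| Extremum | Range of $s_j$ | Sign of $c''(y_j)$ | $\varepsilon_j$ |
|---|---|---|---|
| trough | $(-\frac12,0)$ | $+$ | $-1$ |
| peak not in $J$ | $(0,1)$ | $-$ | $-1$ |
| peak in $J$ | $(1,\frac32)$ | $-$ | $+1$ |

Put $H=F\circ\Gamma^{-1}$. Since $F$ is invariant under rotation, $dF(c)$ annihilates $c'$. The critical points of $H$ are therefore exactly the images of the profiles in $\mathcal M$. By Lemma 2, the profiles in Theorem 2 with a given $J$ correspond to the critical points in $B$, and $J$ is never empty. We must show that $B$ contains exactly one critical point.

The vector $\partial c/\partial s_j$ equals $v_{y_j}/(2c''(y_j))$ plus a multiple of $c'$. By (C1),

$$\frac{\partial H}{\partial s_j}=\frac{I(c,y_j)}{4c''(y_j)},\qquad\text{where } I(c,y)=E\Big[\frac{\Psi(c)-\Psi(c(y))}{\sigma_y}\Big]. \tag{C5}$$

At a critical point the Hessian of $H$ has entries $Q(\partial c/\partial s_j,\partial c/\partial s_k)$. By (C2) and (C4) it is diagonal, and its $j$-th entry has the sign $\varepsilon_j$. Hence the vector field

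$$X=\big(\varepsilon_j\,\partial H/\partial s_j\big)_j$$

has positive Jacobian determinant at each of its zeros in $B$.

We next examine $X$ near the boundary. By dominated convergence, $I$ is continuous on the set of pairs $(c,y)$ with $c'(y)=0$. For each $j$, the pairs $(c,y_j)$ with $\Gamma(c)\in B$ have compact closure. In this closure every $c$ takes its values in $[-\frac12,\frac32]$. It is also nonconstant, since $\max c\ge1$ and $\min c\le0$.

The location of the extrema of $\Psi$ now gives, on this closure,

$$I<0\ \text{ if } c(y_j)\in\{0,\tfrac32\},\qquad I>0\ \text{ if } c(y_j)\in\{-\tfrac12,1\}.$$

By compactness there is a small $\delta>0$ such that these signs persist whenever $s\in B$ and $s_j$ is within $\delta$ of the corresponding endpoint. Combining (C5) with the three rows of the table, we see that $X_j>0$ near the upper endpoint and $X_j<0$ near the lower one.

All zeros of $X$ in $B$ thus lie inside the box shrunk by $\delta$, and $X$ points outward on every face of that box. As in the Poincaré–Miranda theorem, its Brouwer degree there is 1. Each zero contributes $+1$, so there is exactly one. ∎

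## Appendix D: The Attractor (Theorems 3 and 4)

### Proof of Theorem 3

By Theorems 1 and 2, the profiles of index 1 are exactly the rotations of $u=u_n$. In view of Lemma 1, it remains to prove that their equilibria are stable. We show that 0 is a simple eigenvalue of $A$, with eigenvector $u'$, and that all other eigenvalues have negative real part. This is the standard criterion for a circle of equilibria to be stable and locally exponentially attracting.

Under (3b), $A$ is $G$ times a symmetric nonpositive operator with kernel spanned by $u'$, and the assertion follows.

Under (3a), let $\mu$ be an eigenvalue with $\operatorname{Re}\mu\ge0$. Let $z$ be a corresponding complex solution of (A2), normalized by $\|z\|=1$. We have $L_0w=(1-2a)w$ and $\|w\|^2=a(1-a)$. Let $z_1$ be the component of $z$ orthogonal to $w$, and put

$$t=\frac{|\langle w,z\rangle|^2}{\|w\|^2}\in[0,1],\qquad\nu=-\langle z_1,Lz_1\rangle\ge0,\qquad\rho=\lambda_0\langle z,G^{-1}z\rangle\ge1,\qquad\zeta=\frac\mu{\lambda_0}.$$

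Take the scalar product of (A2) with $z$ and multiply by $C+\zeta$. Since $Da(1-a)-(1-2a)C=p$, the result is

$$\rho\zeta^2+\big(\rho C+\nu-(1-2a)t\big)\zeta+\nu C+pt=0 .$$

The middle coefficient is at least $\min(C,p+1)>0$. A root with nonnegative real part can therefore occur only if $\nu=t=0$, and then $\zeta=0$. In that case $z$ is a multiple of $u'$ and $\beta=0$.

Finally, $G^{-1}u'$ is a left null vector of $A$ and is not orthogonal to $u'$. The eigenvalue 0 is therefore algebraically simple. ∎

### Proof of Theorem 4(i)

At a local maximum $f$ with positive value, $P(f^2)$ is a positive multiple of $f$. After scaling, $f$ is a profile $u$, and the value is $a^{-1/2}$.

For $v\perp u$, the quotient at $u+\tau v$ equals $a^{-1/2}+\frac32a^{-3/2}Q(v,v)\,\tau^2+O(\tau^3)$. Hence $Q\le0$ on $u^\perp$, the index is 1, and $u$ is a rotation of $u_n$. The global maximum exists and is positive, so it is attained on these rotations. ∎

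### Proof of Theorem 4(ii)

By (i), $a_n\le(Ef^2)^3/(Ef^3)^2$ for every $f\in T$ with $Ef^3>0$. The Dirichlet kernel $f=\sum_{|k|\le n}e^{ikx}$ has $Ef^2=N$ and $Ef^3=(3N^2+1)/4$. Therefore $a_n<16/(9N)$.

Let $\hat u_k$ be the Fourier coefficients of $u_n$, and put $U=\max u_n$. Then

$$1<U\le\sum_k|\hat u_k|\le\sqrt{Na_n}<\tfrac43 . \tag{D1}$$

It follows that $1/N<U/N\le a_n/U<16/(9N)$. This is the two-sided bound, because $1-\mathrm{Sel}(u_n)=a_n/U$.

For the remaining inequality it suffices to check that $a_n\le1/(n+1)$. For $n\ge4$ this follows from $a_n<16/(9N)$. Section Va gives $a_1=\frac12$ and $a_2=\frac12-\frac1{2\sqrt7}<\frac13$. For $n=3$, the polynomial with Fourier coefficients $3,4,5,6,5,4,3$ has $Ef^2=136$ and $Ef^3=3336$, so $a_3\le136^3/3336^2<\frac14$. ∎

### Proof of Theorem 4(iii)

Let $y=y^{(n)}$ be the $j$-th extremum of $u_n$ after 0, and put $s=u_n(y)$. We first show that $ny\le b_j$ for a constant $b_j$.

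Suppose instead that $ny\to\infty$ along a subsequence. By (D1), the entire functions $f_n(z)=u_n(z/n)$ satisfy $|f_n(z)|\le\frac43e^{|\operatorname{Im}z|}$. They also satisfy

$$\int_{-n\pi}^{n\pi}f_n^2=2\pi na_n<2\pi .$$

By Montel's theorem, a further subsequence converges locally uniformly to an entire function $f$ of exponential type. This function is square integrable on the real line, and $f(0)\ge1$.

Each $f_n$ has only real zeros, and $2j$ of them lie in $(-ny,ny)$. By Hurwitz's theorem, $f$ has at most $2j$ zeros. By Hadamard's theorem it is then a nonzero polynomial times an exponential. No such function is square integrable on the line, so the bound $ny\le b_j$ holds.

We now estimate both sides of (C3). Let $\hat\psi_k$ be the Fourier coefficients of $\psi(u_n)$. They are those of $u_n^2$ for $n<|k|\le2n$, and zero otherwise. The principal value of $E[e^{ikx}\cot\frac{x-y}2]$ is $i\operatorname{sgn}(k)\,e^{iky}$. Hence, by (D1),

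$$|W_y|=\Big|\sum_k|k|\,\hat\psi_k\,e^{iky}\Big|\le2n\Big(\sum_k|\hat u_k|\Big)^2<4n .$$

If $|s|>\frac14$ there is nothing to prove, so assume $|s|\le\frac14$. By (D1), $|u_n'|\le4n/3$, and thus $u_n>\frac12$ for $|x|\le1/(3n)$. On that interval $(u_n-s)^2\ge\frac1{16}$ and $\sigma_y\le(b_j+1)^2/(4n^2)$. Therefore

$$\gamma_y\ge\frac n{48\pi(b_j+1)^2}.$$

Equation (C3) now gives $|s(1-s)|\ge1/\big(384\pi(b_j+1)^2\big)$. This bounds $|s|$ below independently of $n$. ∎
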